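# Instrumental variable models can be unstable at every large order: a counterexample to the Baker–Gammel–Wills conjecture for functions meromorphic in the plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation can deliver a good simulation model only if one of the estimated candidates is good. We examine this requirement for the basic instrumental variable method with a white input, delayed inputs as instruments, and equal numerator and denominator degrees. The limiting models are then the diagonal Padé approximants of the transfer function.

For every $R>1$ we construct a function with complex Taylor coefficients, meromorphic in the whole plane and holomorphic for $|z|\le R$, such that every diagonal Padé approximant of sufficiently large order has a pole in $|z|<1$. This disproves the Baker–Gammel–Wills conjecture for functions meromorphic in the plane. It also shows that the conjecture cannot be repaired by restricting convergence to a fixed fraction of the disc of holomorphy. For the corresponding complex-valued system, no rule for choosing among these instrumental variable models brings the limiting excess simulation error below a fixed positive level. The case of entire functions is not settled.

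## 1. INTRODUCTION

Janssen, Stoica, Söderström and Eykhoff (1987) proposed to separate the criterion used for estimation from the one used for validation. Models can then be computed by a cheap method, such as the instrumental variable (IV) method, and compared by their simulation errors. The system need not belong to any candidate structure. In their concluding remarks they question whether the selected model must be near-optimal for future use.

When the two criteria differ, this question has a part that more data cannot settle: does the list of estimated models contain a good one? Poor models at some orders do no harm, since validation discards them. What is needed is that good orders keep occurring.

For the IV method considered here, this is a classical problem on Padé approximants (see Gragg and Lindquist (1983) for their role in realization theory). Baker, Gammel and Wills (1961) conjectured that if a function is meromorphic in the unit disc and holomorphic at the origin, then some subsequence of its diagonal Padé approximants converges to it locally uniformly away from its poles.

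Lubinsky (2003) disproved this with a Rogers–Ramanujan continued fraction, and Buslaev (2002) gave an algebraic counterexample holomorphic in the disc. Both functions have complex coefficients, and both have non-polar singularities at a finite distance. Lubinsky points out that his approximants do converge for $|z|<1/4$.

These examples leave open the conjecture for functions meromorphic in the whole plane; see the survey by Lubinsky (2014). There are several reasons to expect a positive answer in that class:

- The full diagonal sequence converges in measure and in capacity (Nuttall (1970), Pommerenke (1973)), although it can diverge pointwise (Wallin (1974)).
- The conjecture holds for entire functions with very rapidly decreasing coefficients, and for a set of entire functions of the second category (Lubinsky (1985)).
- For a fixed row of the Padé table, a subsequence always converges in a fixed fraction of the disc of holomorphy (Buslaev, Gonchar and Suetin (1983)).

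We show that the conjecture fails for functions meromorphic in the plane, and that no such fixed fraction exists for the diagonal.

The construction produces periodic three-term recurrences whose spectrum is an arbitrarily short segment, but which near every index resemble a constant recurrence whose spectrum reaches far from that segment. They are built by repeated slow modulation. The Toda lattice, run in a time direction in which its equilibria are hyperbolic, keeps the spectrum exact at each repetition.

Several ingredients have precedents. Complex potentials with the spectrum of a constant potential go back to Gasymov (1980) and Sarnak (1982). We use the factorization solution of the Toda lattice (Symes (1982)), tau functions written as Fredholm determinants (Segal and Wilson (1985)), the Lyapunov–Perron method, and polynomial substitutions in orthogonal polynomials (Geronimo and Van Assche (1988)). The choice of modulations imitates the filling of a Hartogs figure by small discs and the tangential moves in the game of Kohn and Serfaty (2006).

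Section 2 introduces the setting. Section 3 presents the counterexample and the steps of its construction. Section 4 gives the consequence for cross-validation, and section 5 contains concluding remarks. Appendix A develops the required results on the Toda lattice. The remaining proofs are in appendix B.

### SOME NOTATIONAL CONVENTIONS

The variable $z$ represents the backward shift, so a pole in $|z|<1$ means instability. Meromorphic functions are regarded as maps into the Riemann sphere with its chordal metric.

For $G$ holomorphic at $0$, the diagonal Padé approximant of order $n$ is $\pi_n=P/Q$, where
$$\deg P,\ \deg Q\le n,\qquad Q\not\equiv0,\qquad QG-P=O(z^{2n+1}).$$
The ratio is unique. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. "Smooth" means infinitely differentiable in the real sense.

## 2. PRELIMINARIES AND BASIC ASSUMPTIONS

### 2.A The identification problem

The following assumptions are used only in section 4.

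**Assumption 1:** The scalar, complex-valued signals satisfy $y(t)=\sum_{i\ge0}g_iu(t-i)+v(t)$, where $G(z)=\sum g_iz^i$ is holomorphic on the closed unit disc.

**Assumption 2:** The pair $(u,v)$ is stationary and ergodic, with zero mean and finite variance. The input $u$ is white with unit variance and is uncorrelated with $v$ at all lags.

A model of order $n$ is $B/A$, with $\deg A,\deg B\le n$ and $A(0)=1$. Its IV estimate on an index set $I$ solves
$$\sum_{t\in I}\overline{u(t-i)}\,(Ay-Bu)(t)=0,\qquad i=0,\dots,2n. \tag{2.1}$$
Taking expectations gives
$$AG-B=O(z^{2n+1}). \tag{2.2}$$

**Assumption 3:** For each candidate order, the linear system (2.2) is nonsingular.

This is the invertibility condition of Janssen et al. (1987, subsection 3.D). Under it the limiting model is $\pi_n$.

The excess simulation error of a model with impulse response $\hat g_i$ is
$$\Delta(\hat G)=\sum_i|\hat g_i-g_i|^2\in[0,\infty].$$

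### 2.B Recurrences

A *sequence* $J=(b_n,c_n)_n$ of pairs of complex numbers, with $c_n\ne0$, defines the recurrence
$$q_{n+1}=(\lambda-b_n)q_n-c_nq_{n-1}. \tag{2.3}$$
The ratios $h_n=q_{n-1}/q_n$ and $w_n=q_n/q_{n-1}$ of solutions satisfy
$$h_{n+1}=\frac1{\lambda-b_n-c_nh_n},\qquad w_n=\frac{c_n}{\lambda-b_n-w_{n+1}}. \tag{2.4}$$

Suppose that $|b_n|\le2$, $|c_n|\le1$ and $|\lambda|\ge5$. Both maps in (2.4) then send the closed unit disc into the disc of radius $1/2$, with Lipschitz constant $1/4$. Iterating the first from $-\infty$ defines the *heads* $h_n$ of $J$. Iterating the second from $+\infty$ defines its *tails* $w_n$.

Let $\mathcal S$ be the set of functions holomorphic and bounded by $1$ in $\{|\lambda|>5\}\cup\{\infty\}$, with the uniform metric. Each head belongs to $\mathcal S$ and is a continuous function of $J$ for entrywise convergence.

A *state* is a pair $s=(b,a)\in\mathbb C\times(\mathbb C\setminus\{0\})$. It represents the constant sequence $(b,-a^2)$ and the segment
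$$\sigma(s)=[\,b-2ia,\ b+2ia\,].$$
An $L$-periodic sequence *belongs to* $s$ if, for all $\lambda$, its $L$-step transfer matrix for (2.3) has the same trace and determinant as that of this constant sequence.

In that case the two eigenvalues of the transfer matrix have different moduli whenever $\lambda\notin\sigma(s)$. The heads and tails therefore continue meromorphically to the complement of $\sigma(s)$. The function $1/h_n$ represents the eigenvector with the larger eigenvalue, and $w_n$ the other one. Hence
$$w_n(\lambda)\ne 1/h_n(\lambda)\qquad\text{for }\lambda\notin\sigma(s),\text{ including }\lambda=\infty. \tag{2.5}$$

## 3. A FUNCTION WITH SPURIOUS POLES AT EVERY LARGE ORDER

**Theorem 3.1:** For every $R>1$ there is a function $G$, with complex Taylor coefficients, such that:

1. $G$ is merom&#8203;orphic in $\mathbb C$ and holomorphic for $|z|\le R$;
2. for all sufficiently large $n$, the approximant $\pi_n$ of $G$ has a pole in $|z|<1$.

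In particular, no subsequence of $(\pi_n)$ converges uniformly on the closed unit disc.

**Proof:** See appendix B. ∗∗∗

The proof has three parts. Subsection 3.A gives a condition on the heads that forces poles. Subsection 3.B supplies sequences that satisfy it and have arbitrarily small spectrum. Subsection 3.C joins these sequences into one function.

### 3.A A test for spurious poles

Put
$$C(x)=(x-2)(x-3)(x-4),\qquad \Omega=\{x\in\mathbb C:|x|^3>1/2\}.$$
Consider the rational functions $h=A/B\in\mathcal S$, in lowest terms, with the following property. For some $d\in\{0,1,2\}$ there are polynomials $\alpha,\beta$, not both zero, with
$$\deg\alpha\le d,\qquad \deg\beta\le2-d, \tag{3.1}$$
such that $\alpha(x)B(x^3)+\beta(x)A(x^3)$ vanishes at $x=2,3,4$ and nowhere else in $\Omega$. Let $\mathcal E$ be the closure in $\mathcal S$ of the set of these functions.

**Lemma 3.1:** Let $f$ be holomorphic at $\infty$. Suppose that for every $n\ge k$ there are coprime polynomials $p_n,q_n$ such that:

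- $\deg q_n=n$;
- $q_nf-p_n$ has a zero of exact order $n+1$ at $\infty$;
- $q_n/q_{n+1}$ is in lowest terms and belongs to $\mathcal S\setminus\mathcal E$.

If $f(\infty)=0$, then every diagonal Padé approximant of order at least $3k$ of
$$G(z)=C(1/z)\,f(z^{-3}) \tag{3.2}$$
has a pole in $|z|<2^{1/3}$.

**Proof:** See appendix B. ∗∗∗

Call a periodic sequence *forcing* if $|b_n|<2$ and $|c_n|<1$ for all $n$, and none of its heads belongs to $\mathcal E$.

**Lemma 3.2:** The constant sequence $(b,-a^2)$, $a\neq0$, is forcing if $1\le|b|^2+4|a|^2\le3$.

**Proof:** See appendix B. ∗∗∗

The substitution $\lambda=x^3$ is what makes the test work. One pole-free approximant of $G$ makes a head avoid three different values at each point, so that Montel's theorem applies.

### 3.B Forcing sequences with small spectrum

The constant sequences of Lemma 3.2 have spectrum reaching the unit circle. The next result says that the forcing property survives while the spectrum is shrunk to a point.

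**Theorem 3.2:** Let $1/6\ge a_1>a_2>\cdots>0$. For each $j\ge1$ there are a period $L_j$ and a continuous map $a\mapsto B_j(a)$ from $[a_{j+1},a_j]$ into the $L_j$-periodic sequences such that:

1. $B_j(a)$ belongs to the state $(0,a)$;
2. $B_j(a)$ is forcing;
3. $L_j$ divides $L_{j+1}$, and $B_{j+1}(a_{j+1})=B_j(a_{j+1})$.

**Proof:** See appendix B. ∗∗∗

**Remark 3.1:** The basic operation starts from a small loop of states around a state $s$, each carrying a periodic sequence. We run slowly around the loop and apply an arbitrarily small correction. The result is a sequence of longer period that belongs exactly to $s$. Being forcing is a local and open property, so it passes from the loop to $s$. The permitted size of the loop does not depend on the periods already used. For this reason finitely many operations reach any prescribed state $(0,a)$ with $0<a\le1/6$. ∗∗∗

### 3.C From periodic sequences to a single function

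**Lemma 3.3:** Suppose that $a_j\to0$ in Theorem 3.2. Then there is a function $f$, meromorphic for $0<|\lambda|\le\infty$ and holomorphic for $|\lambda|\ge3a_1$, with $f(\infty)=0$, which satisfies the hypotheses of Lemma 3.1 for some $k$.

**Proof:** See appendix B. ∗∗∗

## 4. CONSEQUENCES FOR CROSS-VALIDATION

Divide the $N$ data points into a fixed number, at least two, of consecutive blocks of equal length. The first cross-validation rule of Janssen et al. (1987) estimates on the complement of a block. The second estimates on a single block. The following result covers both, and any other selection rule.

**Theorem 4.1:** For every $R>1$ there are a complex-valued system $G$, meromorphic in $\mathbb C$ and holomorphic for $|z|\le R$, an integer $n_0$ and a number $\Delta_0>0$ with the following property. Let assumptions 1–3 hold for a fixed finite list of orders. Then almost surely:

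1. for all large $N$, every estimate (2.1) of a listed order $n\ge n_0$ is unstable, whether it is computed from the whole record, from a block, or from the complement of a block;
2. for each of these estimates $\hat G_n$, of any listed order, $\liminf_{N\to\infty}\Delta(\hat G_n)\ge\Delta_0$.

The numbers $n_0$ and $\Delta_0$ do not depend on the list. On the other hand, there are stable models of order $n$ with $\Delta=O(R^{-2n})$.

**Proof:** See appendix B. ∗∗∗

**Remark 4.1:** The failure occurs even without noise, and $R$ may be as large as we please. The candidate structures contain excellent models, but the estimation method does not find them. Taking real and imaginary parts gives an equivalent real system with two inputs and two outputs, whose models have the corresponding rotational structure. ∗∗∗

## 5. CONCLUDING REMARKS

Meromorphy in the whole plane, combined with an arbitrarily large stability margin, does not guarantee a convergent subsequence of diagonal Padé approximants. Validating IV models by their intended use therefore cannot, by itself, guarantee an accurate model.

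The identification result concerns equal degrees and the instruments in (2.1). It makes no claim about other structures, such as finite impulse response models, or about adaptively filtered instruments.

The construction leaves poles outside the disc of radius $R$, so it does not settle the conjecture for entire functions. It gives no estimate of the growth of $G$. It also uses complex coefficients in an essential way, and we do not obtain a real scalar example.

## APPENDIX A: Some results on the Toda lattice

The Toda lattice is
$$\dot b_n=c_{n+1}-c_n,\qquad \dot c_n=c_n(b_n-b_{n-1}). \tag{A.1}$$
If $(b_n(t),c_n(t))$ is a solution, then so is $(\beta+\alpha b_n(\alpha t),\ \alpha^2c_n(\alpha t))$ for complex $\alpha\ne0$ and $\beta$. For periodic sequences, the trace and determinant of the transfer matrix over one period are conserved; see Teschl (2000). These are polynomial identities, so they hold for complex entries.

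### A.1 The flow in complex time

**Lemma A.1:** For each bounded two-sided sequence $J$ there are entire functions $\tau_n(t;J)$, with $\tau_n(0;J)=1$, such that
$$b_n(t)=b_n+\partial_t\log\frac{\tau_{n+1}}{\tau_n},\qquad c_n(t)=\partial_t^2\log\tau_n \tag{A.2}$$
is a meromorphic solution of (A.1) with initial value $J$. The construction commutes with shifts. If uniformly bounded sequences converge entrywise, then each $\tau_n$ converges locally uniformly in $t$.

**Proof:** Regard $J$ as the operator $(J\psi)_n=\psi_{n+1}+b_n\psi_n+c_n\psi_{n-1}$ on $\ell^2(\mathbb Z)$. Let $P$ be the projection onto the indices below $n$, and put $J_0=PJP+(I-P)J(I-P)$. The operator $J-J_0$ has rank at most two, and
$$e^{tJ}e^{-tJ_0}=I+\int_0^te^{t'J}(J-J_0)e^{-t'J_0}\,dt'.$$
We may therefore define $\tau_n$ as the Fredholm determinant of $Pe^{tJ}e^{-tJ_0}P$ on the range of $P$.

Bounded entrywise convergence of tridiagonal operators implies strong convergence of the operators and their adjoints. The integral then converges in trace norm, locally uniformly in $t$. This proves the continuity assertion.

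For a finite matrix, $\tau_n=D_n(t)\exp(-t\sum_{i<n}b_i)$, where $D_n$ is the principal minor of $e^{tJ}$ on the indices below $n$. For small $t$, factor $e^{tJ}=VU$ with $V$ unit lower triangular and $U$ upper triangular. Then $V^{-1}JV=UJU^{-1}=V^{-1}\dot V+\dot UU^{-1}$ solves (A.1), and its diagonal entries are $\partial_t\log(D_{n+1}/D_n)$. Summing the first equation in (A.1) gives $c_n(t)=\partial_t^2\log D_n$. Thus (A.2) holds for finite matrices. Truncation and the continuity assertion give the general case. ∗∗∗

Write $\Phi_tJ$ for (A.2). Call $J$ *regular at* $t$ if no $\tau_n(t;J)$ vanishes, or equivalently if no $c_n(\cdot)$ has a pole at $t$.

For sequences of a fixed period, $\Phi_tJ$ is holomorphic in $(t,J)$ where it is regular. Uniqueness for ordinary differential equations and analytic continuation give $\Phi_{t'}\Phi_tJ=\Phi_{t'+t}J$ as meromorphic functions of $t'$. In particular, $\Phi_tJ$ is regular at $-t$. They also show that the $c_n$ remain nonzero at regular times.

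### A.2 An integral equation

For a function $r$ on $\mathbb Z_L$, $\mathbb T$ or $\mathbb Z_L\times\mathbb T$, let $\hat r_\nu$ denote its Fourier coefficients and put $\|r\|=\sum_\nu|\hat r_\nu|$. For functions that also depend continuously on $t\ge0$, put $\|r\|=\sum_\nu\sup_t|\hat r_\nu(t)|$. Both are Banach algebra norms.

Let $g(r)=e^r-1-r$. Given numbers $\omega_\nu\ge0$ and $|\chi_\nu|\le1$, consider
$$\hat r_\nu(t)=e^{-\omega_\nu t}\hat r^0_\nu-\frac{\omega_\nu}2\int_0^\infty\!\big(e^{-\omega_\nu|t-t'|}-e^{-\omega_\nu(t+t')}\big)\,\widehat{g(r)}_\nu(t')\,dt', \tag{A.3}$$
and define $H(r^0)$ by
$$\widehat{H(r^0)}_\nu=\chi_\nu\Big(\hat r^0_\nu+\omega_\nu\int_0^\infty e^{-\omega_\nu t}\,\widehat{g(r)}_\nu(t)\,dt\Big). \tag{A.4}$$

The kernel in (A.3), including the factor $\omega_\nu/2$, is nonnegative and has mass $1-e^{-\omega_\nu t}\le1$. On the ball $\|r\|\le1/2$ we have $\|g(r)\|\le\|r\|/3$, and $g$ has Lipschitz constant $e^{1/2}-1<2/3$. The contraction theorem gives the following facts for $\|r^0\|<1/3$.

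- There is a unique solution with $\|r\|\le1/2$, and it satisfies $\|r\|\le\frac32\|r^0\|$.
- The solution and $H(r^0)$ depend holomorphically on $r^0$, with Lipschitz constant at most $3$.
- Let $\Lambda=(\Lambda_\nu)$ be the nonnegative solution of $\Lambda=|\hat r^0|+g(\Lambda)$ with $\sum\Lambda_\nu\le1/2$, where products are convolutions. Comparison of Picard iterates gives
$$|\hat r_\nu(t)|,\ |\widehat{g(r)}_\nu(t)|\le\Lambda_\nu,\qquad |\partial_t\hat r_\nu(t)|\le\omega_\nu\Lambda_\nu. \tag{A.5}$$

The majorant $\Lambda$ does not depend on $\omega$ or $\chi$.

We use three choices of $\omega$ and $\chi$. Define $2\pi$-periodic functions by
$$\omega(\nu)=2\sin(\nu/2),\quad \chi(\nu)=ie^{i\nu/2}\quad(0<\nu<2\pi),\qquad \omega(0)=\chi(0)=0.$$

1. On $\mathbb Z_L$, use $\omega(\nu)$ and $\chi(\nu)$ for the character $e^{i\nu n}$. We keep the notation $H$. Replacing $L$ by a multiple does not change $H$ on $L$-periodic data.
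2. On $\mathbb T$, use $|m|$ and $i\,\mathrm{sgn}\,m$ for $e^{im\varphi}$. Write $H_c$ for (A.4).
3. On $\mathbb Z_L\times\mathbb T$, use $\omega(2\pi j/L+m\varepsilon)$ and $\chi(2\pi j/L+m\varepsilon)$ for $e^{2\pi ijn/L+im\varphi}$. Write $H^\varepsilon$ for (A.4).

Let $\varepsilon=2\pi/(ML)$. Restriction to the points $(n,n\varepsilon)$ is a norm-decreasing algebra homomorphism onto the functions on $\mathbb Z_{ML}$. It carries the third problem into the first. Therefore
$$H\big((r^0(n,n\varepsilon))_n\big)_n=H^\varepsilon(r^0)(n,n\varepsilon). \tag{A.6}$$

### A.3 Separation of scales

**Lemma A.2:** (a) In the first problem, the solution $r(t)$ tends to the mean of $r^0$ as $t\to\infty$.

(b) Let $r^0$ be a function on $\mathbb Z_L\times\mathbb T$ with $\|r^0\|<1/3$, and let $\rho(\varphi)$ be its mean over $n$. As $\varepsilon\to0+$,
$$H^\varepsilon(r^0)(n,\varphi)\longrightarrow H_c(\rho)(\varphi)+H\big(r^0(\cdot,\varphi)\big)_n \tag{A.7}$$
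in norm, uniformly for $r^0$ in compact sets.

**Proof:** Consider the third problem. Call the index $\nu=(j,m)$ *fast* if $j\ne0$ in $\mathbb Z_L$, and *slow* otherwise.

For fast $\nu$, let $\delta_\nu$ be the upper limit of $|\hat r_\nu(t)|$ as $\varepsilon\to0$ and $t\to\infty$ jointly. Put $\delta_\nu=0$ for slow $\nu$. For fixed fast $\nu$, the rate $\omega_\nu$ stays away from zero. Thus (A.3) bounds $\delta_\nu$ by the corresponding upper limit of $|\widehat{g(r)}_\nu(t)|$.

Applying $g$ to the slow part of $r$ produces no fast terms. Expanding the difference and using (A.5), we get $\delta\le(e^\Lambda-1)*\delta$. Summation gives $\sum\delta_\nu\le\frac23\sum\delta_\nu$, so $\delta=0$. Data independent of $\varphi$ give part (a), since the zero mode is constant.

For part (b), the common Lipschitz constant reduces the claim to a fixed $r^0$. By (A.5), it suffices to prove convergence of each Fourier coefficient.

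First keep $t$ fixed. By (A.5), every sequence $\varepsilon\to0$ has a subsequence along which all $\hat r_\nu$ converge locally uniformly. By dominated convergence, the limit solves (A.3) with the rates $\omega(2\pi j/L)$. Evaluated at any $\varphi$, it is the unique solution of the first problem with data $r^0(\cdot,\varphi)$. Passing to the limit in (A.4) gives the fast coefficients in (A.7).

Next put $t=\xi/\varepsilon$. For slow indices, $\omega_{(0,m)}/\varepsilon\to|m|$ and $\chi_{(0,m)}\to i\,\mathrm{sgn}\,m$. By (A.5), each slow coefficient is equicontinuous in $\xi$. The fast coefficients tend to zero for every $\xi>0$, because $\delta=0$. Every subsequential limit therefore solves the second problem with data $\rho$. Changing variables in (A.4) gives the slow coefficients in (A.7). ∗∗∗

### A.4 Sequences that relax to a constant

For a state $s=(b,a)$ and a periodic $r$ with $\|r\|<1/3$, define the sequence
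$$\mathcal R(s,r)_n=\big(b+aH(r)_n,\ -a^2e^{r_n}\big). \tag{A.8}$$

**Lemma A.3:** Let $r$ be periodic with mean zero.

(a) If $\rho$ is a complex constant and $\|r\|+|\rho|<1/3$, then $H(r+\rho)=e^{\rho/2}H(r)$.

(b) Let $\|r\|<1/10$ and $|\arg t|<1/20$. Then $\mathcal R(s,r)$ is regular at $t/a$, and
$$\Phi_{t/a}\mathcal R(s,r)=\mathcal R(s,S_tr).$$
Here $S_tr$ has mean zero and is holomorphic in $(t,r)$. As $|t|\to\infty$, the quantities $S_tr$, $t\,\partial_tS_tr$ and $\partial_rS_tr$ tend to zero, uniformly on compact sets of $(\arg t,r)$.

(c) If $\|r\|<1/10$, then $\mathcal R(s,r)$ belongs to $s$.

**Proof:** With $c_n=-e^{r_n}$, the equations (A.1) give
$$\ddot{\hat r}_\nu=\omega(\nu)^2\big(\hat r_\nu+\widehat{g(r)}_\nu\big),\qquad \dot{\hat r}_\nu=(1-e^{-i\nu})\,\hat b_\nu. \tag{A.9}$$
The bounded solutions of the first equation on $t\ge0$ are exactly the solutions of (A.3). For $\nu\neq0$ we have $\chi(\nu)=-\omega(\nu)/(1-e^{-i\nu})$. Hence the second equation, with $\hat b_0=0$, gives $b(0)=H(r^0)$. So (A.3) describes the Toda trajectory of $\mathcal R((0,1),r^0)$ for $t\ge0$.

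(a) Let $r(t)$ be the solution with data $r$. For small real $\rho$, the function $\rho+r(e^{\rho/2}t)$ is the solution with data $r+\rho$, by uniqueness. This proves the identity for small real $\rho$. Both sides are holomorphic in $\rho$, so it holds throughout.

(b) Write $t=|t|e^{i\theta}$, and let $\tilde r$ be the solution with data $r+2i\theta$. Its norm is below $3/10$. By uniqueness, its time shifts again solve (A.3). Thus
$$\Phi_{|t|}\mathcal R\big((0,1),r+2i\theta\big)=\mathcal R\big((0,1),\tilde r(|t|)\big).$$
By (a), the initial sequence here is $\mathcal R((0,e^{i\theta}),r)$. Applying (a) also on the right and using the scaling symmetry of (A.1), we get the asserted formula with $S_tr=\tilde r(|t|)-2i\theta$.

The function $S_tr$ is a continuous logarithm of $-c_n/a^2$ along the flow, so it is holomorphic. It tends to zero by Lemma A.2(a). The convergence is locally uniform by the Lipschitz bound. Cauchy's estimates give the statements about the derivatives.

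(c) By (b), the trajectory converges to the constant sequence $(b,-a^2)$. The trace and determinant are conserved along it. ∗∗∗

## APPENDIX B: Proofs

### Proof of Lemma 3.1

Write the order as $m=3n+d$, with $n\ge k$ and $d\in\{0,1,2\}$. In the variable $x=1/z$, the approximant is $P/Q$ with $\deg P,\deg Q\le m$ and
$$Q(x)C(x)f(x^3)-P(x)=O(x^{-m-1}).$$
Cancelling a common factor preserves this relation, so we may take $P,Q$ coprime. Decompose
$$QC=\sum_{j=0}^2x^jU_j(x^3),\qquad P=\sum_{j=0}^2x^jP_j(x^3).$$
Then $\deg U_j\le n+1$, and $\deg U_j\le n$ for $j>d$. Separating the exponents modulo $3$ gives
$$U_jf-P_j=O(\lambda^{-n-1}),\qquad\text{and}\qquad U_jf-P_j=O(\lambda^{-n-2})\ \text{ for } j>2-d.$$

Subtract multiples of $(q_{n+1},p_{n+1})$ and $(q_n,p_n)$ from $(U_j,P_j)$. This leaves a pair $(U,V)$ with $\deg U<n$ and $Uf-V=O(\lambda^{-n-1})$. The polynomial
$$Up_n-q_nV=q_n(Uf-V)-U(q_nf-p_n)$$
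vanishes at infinity, so it is zero. Coprimality gives $U=0$, and then $V=0$.

Thus $U_j=\alpha_jq_{n+1}+\beta_jq_n$. The degree bound gives $\alpha_j=0$ for $j>d$. The exact order of $q_nf-p_n$ gives $\beta_j=0$ for $j>2-d$. Consequently
$$Q(x)C(x)=\alpha(x)q_{n+1}(x^3)+\beta(x)q_n(x^3),$$
with $\alpha,\beta$ satisfying (3.1).

If $Q$ had no zero in $\Omega$, then $q_n/q_{n+1}$ would belong to $\mathcal E$. Hence $Q$ has a zero in $\Omega$, which is a pole of the approximant in $|z|<2^{1/3}$. ∗∗∗

### Proof of Lemma 3.2

Put $c=-a^2$. Then $|b|<2$ and $|c|<1$. The mean of the squared moduli of the endpoints $b\pm2ia$ is $|b|^2+4|a|^2$, so one endpoint has modulus at least $1$.

The head $h$ satisfies $\lambda=b+ch+1/h$. It is therefore injective and nonzero for $5<|\lambda|<\infty$.

Suppose that $h\in\mathcal E$. Choose rational functions $h^{(i)}\to h$, with polynomials $\alpha_i,\beta_i$ as in subsection 3.A. After normalizing and passing to a subsequence, $d$ is fixed and $(\alpha_i,\beta_i)\to(\alpha,\beta)\ne(0,0)$. Then
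$$\alpha(x)+\beta(x)h(x^3)=0\qquad(x=2,3,4). \tag{B.1}$$

We claim that $\alpha$ and $\beta$ are linearly independent. Otherwise they are constant multiples of one nonzero polynomial $p$.

- If $\alpha$ or $\beta$ is zero, then (B.1) gives three zeros of $p$, although $\deg p\le2$.
- If neither is zero, then $\deg p\le1$ by (3.1). But (B.1) and the injectivity of $h$ give at least two zeros of $p$.

So $\psi=-\alpha/\beta$ is a rational function of degree one or two. It is not a function of $x^3$. Hence the three functions $\psi(e^{2\pi ij/3}x)$, $j=0,1,2$, are distinct.

Remove from $\Omega$ the points where two of these functions agree. Remove also the rotations by cube roots of unity of the points $2,3,4$ and of the common zeros of $\alpha,\beta$. Only finitely many points are removed, so the remaining domain $\Omega'$ is connected.

On each compact subset of $\Omega'$, for large $i$, the function $h^{(i)}(x^3)$ avoids the three values $-(\alpha_i/\beta_i)(e^{2\pi ij/3}x)$. These values converge uniformly to three distinct limits. Apply Montel's theorem to the cross-ratio of $h^{(i)}(x^3)$ with them. It follows that the functions $h^{(i)}(x^3)$ form a normal family on $\Omega'$.

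A limit function continues $h(x^3)$ meromorphically to $\Omega'$, and it satisfies
$$\big(2c\,h(x^3)-x^3+b\big)^2=(x^3-b)^2-4c.$$
The right side has a simple zero in $\Omega$, namely a cube root of the endpoint found above. It cannot have a single-valued square root in a punctured neighbourhood of that zero. This is a contradiction. ∗∗∗

### Proof of Theorem 3.2

A *family of period* $L$ is a map $B$ from the set of all states to the $L$-periodic sequences which locally has the form
$$B(s)=\Phi_{-t(s)}\mathcal R(s,r(s)). \tag{B.2}$$
Here $t(s)$ and $r(s)$ are smooth, $r(s)$ has mean zero and norm below $1/10$, and the flow is regular at $-t(s)$. By Lemma A.3(c), $B(s)$ belongs to $s$. The constant sequences form a family of period one.

Call $\rho$ *small* if it is a trigonometric polynomial on $\mathbb T$ of degree at most two, with mean zero and $\sum2^{|m|}|\hat\rho_m|\le1/20$. It defines a loop of states around $s=(b,a)$:
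$$s(\varphi)=\big(b+aH_c(\rho)(\varphi),\ ae^{\rho(\varphi)/2}\big). \tag{B.3}$$
The contraction in A.2 works equally well with the submultiplicative weights $2^{|m|}$. Hence $s(\varphi)$ is jointly smooth in $s$, $\varphi$ and the coefficients of $\rho$.

#### Step 1: Modulation

*Let $B$ be a family of period $L$. Let $\rho_s$ be small, depend smoothly on $s$, and vanish outside a compact set of states. For all large $M$ there is a family $B^M$ of period $ML$ such that $B^M(s)=B(s)$ whenever $\rho_s=0$, and*
$$\sup_{s,n}\big|B^M(s)_n-B(s(n\varepsilon))_n\big|\to0\quad(M\to\infty),\qquad \varepsilon=\frac{2\pi}{ML}. \tag{B.4}$$

Let $s=(b,a)$ range over a compact neighbourhood of the support of $s\mapsto\rho_s$. We first apply the flow for a common time $T/a$, with $T>0$, to all the sequences $B(s(\varphi))$.

By (B.2), this means applying Lemma A.3(b) at the state $s(\varphi)$ with normalized time $Te^{\rho_s(\varphi)/2}+O(1)$. The argument of this time has modulus at most $1/40+o(1)$, and its derivative in $\varphi$ is $O(T)$. For large $T$ we therefore have
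$$\Phi_{T/a}B(s(\varphi))=\mathcal R\big(s(\varphi),r(s,\varphi)\big). \tag{B.5}$$
Here $r(s,\varphi)$ is smooth and has mean zero over $n$. Both $r$ and $\partial_\varphi r$ tend uniformly to zero as $T\to\infty$.

The sum of the moduli of the Fourier coefficients is bounded by a constant times the $C^1$ norm. We can thus fix $T$ so large that
$$r_s^0(n,\varphi)=\rho_s(\varphi)+r(s,\varphi)_n$$
has norm below $1/10$ for all $s$ under consideration. These functions form a compact set.

Let $r_s^M$ be the $ML$-periodic sequence $r_s^0(n,n\varepsilon)$ with its mean subtracted. Its norm is below $1/10$. The subtracted mean involves only Fourier coefficients of $r^0_s$ with $|m|\ge M$, so it tends uniformly to zero.

By Lemma A.3(a),
$$H\big(r_s^0(\cdot,\varphi)\big)=e^{\rho_s(\varphi)/2}H\big(r(s,\varphi)\big).$$
Combining this with (A.6), (A.7), (B.3) and (B.5), we obtain
$$\sup_{s,n}\Big|\mathcal R(s,r_s^M)_n-\big(\Phi_{T/a}B(s(n\varepsilon))\big)_n\Big|\to0. \tag{B.6}$$

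Define
$$B^M(s)=\Phi_{-T/a}\mathcal R(s,r_s^M).$$
We must check regularity and (B.4). Suppose that one of them fails along a sequence $M\to\infty$, at states $s_M$ and indices $n_M$. Pass to a subsequence along which $s_M\to s$, $n_M\varepsilon\to\varphi$ in $\mathbb T$, and $n_M$ is constant modulo $L$.

By (B.6), the sequences $\mathcal R(s_M,r_{s_M}^M)$, shifted by $n_M$, converge boundedly and entrywise to the corresponding shift of $\Phi_{T/a}B(s(\varphi))$. This limit is regular at $-T/a$, and the flow for that time returns the shift of $B(s(\varphi))$. Lemma A.1 shows that the tau functions at the indices concerned are eventually nonzero and that the entries converge. This contradicts the supposed failure.

If $\rho_s=0$, then $r_s^M=r(s,0)$, so $B^M(s)=B(s)$. We may therefore put $B^M=B$ outside the compact neighbourhood. The result has the local form (B.2).

#### Step 2: Loops along which a convex function increases

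Use the coordinates $X=(b,\log|a|)\in\mathbb R^3$.

*Let $F(X)$ be smooth, with nonzero gradient and positive definite Hessian. There are trigonometric polynomials $\rho_1,\rho_2$ of degree at most two and mean zero, smooth in $s$, with the following property. On any compact set of states, the loop (B.3) for $\rho=\eta\rho_1+\eta^2\rho_2$ satisfies*
$$F(s(\varphi))\ge F(s)+c\eta^2\qquad(\varphi\in\mathbb T,\ 0\le\eta\le\eta_0), \tag{B.7}$$
*for some $c,\eta_0>0$. The constants are uniform when $F$ depends smoothly on a parameter in a compact interval.*

Expand $H_c=H_1+H_2+O(\|\rho\|^3)$. Here $H_1$ is the multiplier $i\,\mathrm{sgn}\,m$, and $H_2$ is quadratic. The linear part of the change in $X$ is
$$V\rho=\big(aH_1\rho,\ \tfrac12\mathrm{Re}\,\rho\big).$$

For $\rho=\alpha e^{im\varphi}+\beta e^{-im\varphi}$ with $m>0$, put $A_1=\alpha+\bar\beta$ and $A_2=\alpha-\bar\beta$. Then
$$\mathrm{Re}\,\rho=\mathrm{Re}(A_1e^{im\varphi}),\quad \mathrm{Re}\,H_1\rho=\mathrm{Re}(iA_1e^{im\varphi}),\quad \mathrm{Im}\,H_1\rho=\mathrm{Re}(A_2e^{im\varphi}).$$
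In particular, $V\rho\not\equiv0$ unless $\rho=0$. Let $F_1,F_2,F_3$ be the derivatives of $F$ along $(a,0)$, $(ia,0)$ and $(0,\frac12)$. They are not all zero, and
$$dF(V\rho)=\mathrm{Re}\Big(\big((F_3+iF_1)A_1+F_2A_2\big)e^{im\varphi}\Big). \tag{B.8}$$

Choose $\rho_1$ with $m=1$ and $(A_1,A_2)=(-F_2,\ F_3+iF_1)$. Then $\rho_1\neq0$ and $dF(V\rho_1)=0$. Taylor's formula gives
$$F(s(\varphi))-F(s)=\eta^2\Big[dF(V\rho_2)+dF\big(aH_2(\rho_1),0\big)+\tfrac12d^2F(V\rho_1,V\rho_1)\Big]+O(\eta^3).$$

The function $H_2(\rho_1)$ has only the frequencies $\pm2$, since $\chi_0=0$. The Hessian term has the frequencies $0,\pm2$ and a strictly positive mean. By (B.8) with $m=2$, we can choose $\rho_2$, smoothly in $s$, to cancel all terms of frequency $\pm2$. The bracket is then a positive constant in $\varphi$. Compactness gives (B.7).

#### Step 3: Enlarging the set of forcing states

Let $E(s)=|b|^2+4|a|^2$. Choose a smooth, convex, nondecreasing function $\psi$ which vanishes on $(-\infty,0]$ and tends to infinity at $+\infty$. For $\gamma\ge0$ put
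$$F_\gamma=E+\psi(\log|a|+\gamma),\qquad \mathcal G_\gamma=\{s:F_\gamma(s)\ge1,\ E(s)\le3\}.$$
Each $F_\gamma$ satisfies the hypotheses of step 2.

On $\mathcal G_0$ we have $|a|<1$, so $F_0=E$. By Lemma 3.2, the family of constant sequences is forcing on $\mathcal G_0$.

*Suppose that a family $B$ is forcing on $\mathcal G_\gamma$, and let $\gamma'>\gamma$. Then there is a family, whose period is a multiple of that of $B$, which is forcing on $\mathcal G_{\gamma'}$. It can be chosen to agree with $B$ at any one prescribed state $s_*$ with $F_\gamma(s_*)>1$.*

The set
$$\mathcal K=\{s:F_\gamma(s)\le1,\ \log|a|\ge-\gamma'\}$$
is compact, lies in $\{E\le1\}$, and does not contain $s_*$. Choose a smooth cutoff $0\le\zeta\le1$ which equals one on $\mathcal K$ and has compact support in $\{E<2\}\setminus\{s_*\}$.

For $\mu\in[\gamma,\gamma']$, take the loops of step 2 for $F_\mu$, with amplitude $\eta\zeta(s)$. Fix $\eta>0$ so small that the resulting $\rho_s$ are small, (B.7) applies, and the loops around points of $\operatorname{supp}\zeta$ lie in $\{E<3\}$.

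Divide $[\gamma,\gamma']$ into finitely many equal steps of length $\theta$, so short that $F_{\mu+\theta}-F_\mu\le c\eta^2$ on $\mathcal K$. We claim that for $s\in\mathcal G_{\mu+\theta}$ the loop around $s$ lies in $\mathcal G_\mu$.

- If $s\in\mathcal K$, then $F_\mu(s(\varphi))\ge F_\mu(s)+c\eta^2\ge F_{\mu+\theta}(s)\ge1$.
- If $s\notin\mathcal K$, then either $F_\mu(s)\ge F_\gamma(s)>1$, or $\log|a|<-\gamma'$ and $F_\mu(s)=F_{\mu+\theta}(s)\ge1$. In both cases $F_\mu(s(\varphi))\ge F_\mu(s)\ge1$.

The bound $E\le3$ holds on the loop by the choice of $\eta$. This proves the claim.

Now suppose that the current family $B$ is forcing on $\mathcal G_\mu$, and apply step 1. Outside $\operatorname{supp}\zeta$ the family is unchanged.

For $s$ in the compact set $\mathcal G_{\mu+\theta}\cap\operatorname{supp}\zeta$, the shifts of the sequences $B(s(\varphi))$ form a compact set of forcing sequences. Their entries stay uniformly inside the bounds $|b_n|<2$, $|c_n|<1$. Their heads stay at a positive distance from the closed set $\mathcal E$.

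By (B.4), all shifts of $B^M(s)$ approach this compact set uniformly, in the topology of entrywise convergence. Since heads are continuous in that topology, $B^M(s)$ is forcing for large $M$. Thus $B^M$ is forcing on $\mathcal G_{\mu+\theta}$.

Finitely many repetitions reach $\gamma'$, and the sequence at $s_*$ never changes.

#### Conclusion

Choose $0<\gamma_1<\gamma_2<\cdots$ such that $F_{\gamma_j}(0,a)>1$ for $a\ge a_{j+1}$. By step 3 there is a family that is forcing on $\mathcal G_{\gamma_1}$. Given the family for $\gamma_j$, construct the one for $\gamma_{j+1}$ with $s_*=(0,a_{j+1})$. Let $B_j(a)$ be the value of the $j$-th family at $(0,a)$. All three assertions follow. ∗∗∗

### Proof of Lemma 3.3

Let $D_j=\{|\lambda|\ge3a_j\}\cup\{\infty\}$. We first choose initial polynomials, and then a sequence $(b_n,c_n)_{n\ge k}$.

*Initial polynomials.* Let $h$ and $w$ be the head and tail of $B_1(a_1)$ at index zero. The function $h=\lambda^{-1}+O(\lambda^{-2})$ is meromorphic near $D_1$. Keep its principal parts and truncate the expansion of the remainder at infinity. This gives a rational function
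$$h_k=q_{k-1}/q_k,\qquad \deg q_{k-1}=k-1,\quad\deg q_k=k,$$
in lowest terms, with $h_k-h$ holomorphic and as small as we please on $D_1$.

Let $\delta_j>0$ be the distance from $\mathcal E$ to the compact set of all heads of $B_j(a)$, $a\in[a_{j+1},a_j]$. Since $|h|\le1/2$ for $|\lambda|\ge5$, and by (2.5), we can arrange that:

- $h_k\in\mathcal S$, and $h_k$ is within $\delta_1/2$ of $h$;
- $1/h_k$ and $w$ are at a positive chordal distance throughout $D_1$.

Choose $p_{k-1},p_k$ with $p_kq_{k-1}-p_{k-1}q_k=1$ and $\deg p_k<k$.

*The sequence.* Let $J^{(1)}$ be $B_1(a_1)$, started at index $k$. Suppose that $J^{(j)}$ eventually coincides with $B_j(a_j)$. To define $J^{(j+1)}$:

1. retain a long initial part of $J^{(j)}$;
2. run through $B_j(a)$ for a fine decreasing grid of values $a$ from $a_j$ to $a_{j+1}$, using many whole periods at each value;
3. continue with $B_j(a_{j+1})=B_{j+1}(a_{j+1})$ for ever.

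All switches are made at indices congruent to $k$ modulo $L_j$. Let $w^{(j)}$ be the tail of $J^{(j)}$ at index $k$. It is meromorphic outside $\sigma(0,a_j)$.

*Control of the tails.* We show that $w^{(j+1)}$ can be made arbitrarily close to $w^{(j)}$, chordally and uniformly on $D_j$. For $|\lambda|\ge5$ this follows from the contraction in (2.4), once the retained part is long.

Let $3a_j\le|\lambda|\le5$ and $a\in[a_{j+1},a_j]$. The second map in (2.4), composed over one period of $B_j(a)$, is a Möbius transformation. It has an attracting fixed point $w^a(\lambda)$ and a distinct repelling one. Both are continuous in $(a,\lambda)$.

By compactness, for small $\epsilon>0$ a fixed number of periods maps the $\epsilon$-ball around $w^a(\lambda)$ into the $\epsilon/2$-ball, for all $(a,\lambda)$. Choose the grid so that $w^a(\lambda)$ moves by less than $\epsilon/2$ between neighbouring values.

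Backward induction along the grid shows that the tail at the beginning of the transition is within $\epsilon$ of $w^{a_j}(\lambda)$. Lengthening the preceding stretch of $B_j(a_j)$ reduces this difference as much as desired. The fixed earlier entries act by Möbius transformations that are uniformly continuous on the compact annulus. This proves the assertion.

*Control of the heads.* Starting from $h_k$, define $h_n$ by (2.4). Within a periodic stretch, its distance from the head of that periodic sequence contracts by the factor $1/4$ at each index.

Make the grid at stage $j$ so fine that the periodic heads change by less than $\delta_j/4$ at each switch. Make the retained part so long that the distance is below $\delta_j/2$ when the transition begins. The distance then stays below $\delta_j$ throughout stage $j$. Hence $h_n\in\mathcal S\setminus\mathcal E$ for all $n\ge k$.

*The limit.* Let the retained lengths tend to infinity, and make the successive changes of the tails summable and small. The sequences $J^{(j)}$ converge entrywise to a sequence $J$. The functions $w^{(j)}$ converge locally uniformly to a function $w_k$ that is meromorphic for $\lambda\ne0$, equals the tail of $J$ for $|\lambda|\ge5$, and avoids $1/h_k$ on $D_1$. Define
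$$f=\frac{p_k-w_kp_{k-1}}{q_k-w_kq_{k-1}}.$$
This is meromorphic for $\lambda\ne0$, and it has no finite pole in $D_1$.

Continue $p_n$ and $q_n$ by (2.3). The determinants $p_nq_{n-1}-p_{n-1}q_n$ are nonzero constants, which gives both coprimality conditions. The functions $e_n=q_nf-p_n$ satisfy (2.3), with
$$e_{k-1}=\frac1{q_k-w_kq_{k-1}},\qquad e_k=w_ke_{k-1}.$$
Thus $e_n=w_ne_{n-1}$ for all $n\ge k$. Since $w_n=c_n\lambda^{-1}+O(\lambda^{-2})$, the zero of $e_n$ at infinity has exact order $n+1$. Finally, $f=(p_k+e_k)/q_k$ vanishes at infinity. ∗∗∗

### Proof of Theorem 3.1

Take $a_1\le1/(6R^3)$ and $a_j\downarrow0$. Let $f$ be given by Theorem 3.2 and Lemma 3.3.

The function (3.2) is meromorphic in $\mathbb C$ and holomorphic for $|z|^3\le1/(3a_1)$. By Lemma 3.1, all its diagonal approximants of order at least $3k$ have a pole in $|z|<2^{1/3}$. Replacing $z$ by $2^{1/3}z$ gives the theorem. ∗∗∗

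### Proof of Theorem 4.1

Take $G$ from Theorem 3.1, and let $\pi_n$ have a pole in $|z|<1$ for all $n\ge n_0$. The function $G$ is not rational, since otherwise $\pi_n=G$ for large $n$. Therefore
$$\Delta_0=\min\Big\{1,\ \min_{n<n_0}\Delta(\pi_n)\Big\}>0.$$

By the ergodic theorem, the sample covariances in (2.1) converge almost surely on the whole record. Taking differences of partial sums, they also converge on each block and on its complement. By assumption 3, all the estimated coefficients converge to the solution of (2.2).

For $n\ge n_0$, Hurwitz's theorem shows that the estimated transfer function eventually has a pole in $|z|<1$. It is then unstable and has $\Delta=\infty$. For $n<n_0$, its Taylor coefficients converge to those of $\pi_n$, and Fatou's lemma gives $\liminf\Delta(\hat G_n)\ge\Delta(\pi_n)\ge\Delta_0$.

The Taylor polynomial of $G$ of degree $n$ is a stable model of order $n$ with $\Delta=O(R^{-2n})$. ∗∗∗

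## REFERENCES

Baker, G.A., Jr., J.L. Gammel and J.G. Wills (1961). An investigation of the applicability of the Padé approximant method. *J. Math. Anal. Appl.* 2, 405–418.

Buslaev, V.I. (2002). On the Baker–Gammel–Wills conjecture in the theory of Padé approximants. *Sb. Math.* 193, 811–823.

Buslaev, V.I., A.A. Gonchar and S.P. Suetin (1983). On convergence of subsequences of the m-th row of a Padé table. *Mat. Sb.* 120, 540–545.

Gasymov, M.G. (1980). Spectral analysis of a class of second-order non-self-adjoint differential operators. *Funct. Anal. Appl.* 14, 11–15.

Geronimo, J.S. and W. Van Assche (1988). Orthogonal polynomials on several intervals via a polynomial mapping. *Trans. Amer. Math. Soc.* 308, 559–581.

Gragg, W.B. and A. Lindquist (1983). On the partial realization problem. *Linear Algebra Appl.* 50, 277–319.

Janssen, P.H.M., P. Stoica, T. Söderström and P. Eykhoff (1987). *Model structure selection for multivariable systems by cross-validation methods.* EUT Report 87-E-176, Eindhoven University of Technology.

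Kohn, R.V. and S. Serfaty (2006). A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.* 59, 344–407.

Lubinsky, D.S. (1985). Padé tables of a class of entire functions. *Proc. Amer. Math. Soc.* 94, 399–405.

Lubinsky, D.S. (2003). Rogers–Ramanujan and the Baker–Gammel–Wills (Padé) conjecture. *Ann. of Math.* 157, 847–889.

Lubinsky, D.S. (2014). Reflections on the Baker–Gammel–Wills (Padé) conjecture. In *Analytic Number Theory, Approximation Theory, and Special Functions.* Springer.

Nuttall, J. (1970). The convergence of Padé approximants of meromorphic functions. *J. Math. Anal. Appl.* 31, 147–153.

Pommerenke, Ch. (1973). Padé approximants and convergence in capacity. *J. Math. Anal. Appl.* 41, 775–780.

Sarnak, P. (1982). Spectral behavior of quasi periodic potentials. *Comm. Math. Phys.* 84, 377–401.

Segal, G. and G. Wilson (1985). Loop groups and equations of KdV type. *Publ. Math. IHÉS* 61, 5–65.

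Symes, W.W. (1982). The QR algorithm and scattering for the finite nonperiodic Toda lattice. *Physica D* 4, 275–280.

Teschl, G. (2000). *Jacobi Operators and Completely Integrable Nonlinear Lattices.* American Mathematical Society.

Wallin, H. (1974). The convergence of Padé approximants and the size of the power series coefficients. *Applicable Anal.* 4, 235–251.
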